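# Learning Where to Attend Is Planted-Clique Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attention layer can extract one informative token from a sequence of any length with a fixed number of parameters. We show that learning to do so has a cost that parameter counting misses. We consider single-location regression with $L$ tokens of dimension $d$, the informative token being shifted by $\mu$ in an unknown direction. About $d$ training sequences are statistically sufficient. Yet, for $\mu$ polynomially below $d^{1/4}$ and, for instance, Laplace label noise, the bipartite planted clique conjecture implies that every polynomial-time learner needs $dL/\mu^4$ sequences, up to a factor $d^{o(1)}$, to beat the null predictor. This covers all architectures and all optimizers. The rate is attained by one softmax head trained from a random initialization. Consequently, training on short sequences can solve the long-sequence task when training on the task itself cannot. We also prove an unconditional lower bound for low-degree polynomials, valid even for noiseless labels.

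## 1 Introduction

A common explanation for the success of attention is its ability to select a few relevant tokens in a long input. Marion et al. (2025) isolated this ability in the *single-location regression* task, where the output depends on one token, marked by a latent direction. They proved that a simplified attention layer is asymptotically Bayes optimal while linear predictors fail. They also proved that gradient descent on the population risk, started on an invariant manifold, recovers the latent directions. Finite-sample analyses have followed for sequences of bounded length (Duranthon et al., 2026; Barnfield et al., 2025; Catteau et al., 2026).

The appeal of attention in this task is that its number of parameters does not depend on the sequence length. In the same spirit, generalization bounds for Transformers depend only logarithmically on the length (Edelman et al., 2022; Yang et al., 2026). In experiments, however, sparse attention patterns are much harder to learn in long contexts (Zucchet et al., 2025; Baherwani et al., 2026). This could be a weakness of current architectures and optimizers, or a property of the task.

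**Contributions.** For single-location regression, we show that it is a property of the task. The table gives the number of training sequences needed to approach the Bayes risk, up to factors $d^{o(1)}$.

| Signal strength | Unlimited computation | Polynomial time |
|---|---|---|
| $\sqrt{(2+c)\log L}\le\mu\le d^{1/4-c}$ | $d$ | $d+dL/\mu^4$ |
| $d^{1/4+c}\le \mu\le\sqrt d$ | $d$ | $d$ |

Our main result is the lower bound $dL/\mu^4$. It holds against all polynomial-time learners, for log-Lipschitz noise densities, under the bipartite planted clique conjecture of Brennan and Bresler (2020). The difficulty is that the *presence* of the signal is easy to detect with far fewer samples, which blocks the usual form of reduction. We overcome this with a peeling procedure that simulates the easily accessible information and hides the planted clique in what remains.

**Organization.** Section 2 describes the setting and Section 3 gives the upper bounds. Section 4 states the main result, and Section 5 an unconditional counterpart. Proofs and further discussion of related work are in the Appendix.

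## 2 Single-location regression with long sequences

### 2.1 Statistical setting

An input is a matrix $\mathbb X=(X_1|\cdots|X_L)^\top\in\mathbb R^{L\times d}$, and
$$
X_\ell=Z_\ell+\mathbf 1_{\ell=J}\,\mu k^\star,\qquad Y=X_J^\top v^\star+\xi. \tag{1}
$$
The variables $Z_\ell\sim\mathcal N(0,I_d)$, the location $J$, uniform on $\{1,\dots,L\}$, and the noise $\xi$, centered with variance $\varepsilon^2$, are independent. The unknown vectors $k^\star,v^\star$ are orthonormal. We call $X_J$ the *relevant* token.

A learner knows $\mu$, observes $n$ independent pairs $(\mathbb X_i,Y_i)$, and returns a function $\hat f$. Its risk on a new pair is $\mathcal R(\hat f)=\mathbb E[(Y-\hat f(\mathbb X))^2\mid \hat f,k^\star,v^\star]$. The null predictor has risk $1+\varepsilon^2$, and no predictor has risk below $\varepsilon^2$. Our upper bounds hold for every $(k^\star,v^\star)$. In the lower bounds, this pair is uniformly distributed.

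The next assumption is in force throughout.

**Assumption 1.** The law of $\xi$ is fixed, $d\to\infty$, and for a constant $c\in(0,1/2)$,
$$
d^c\le L\le d^{1/c},\qquad (2+c)\log L\le\mu^2\le d .
$$

### 2.2 The role of the signal strength

Marion et al. take $\mu^2=d/2$ and allow a different variance for the relevant token, so that its norm does not give it away. Like Duranthon et al. (2026), we use unit variance and let $\mu$ vary. In the regime of our lower bounds, the shift $\mu^2$ of the squared norm is negligible compared with its fluctuations, which are of order $\sqrt d$.

The condition $\mu^2\ge(2+c)\log L$ ensures that the relevant token has the largest projection on $k^\star$ with high probability (see Barnfield et al., 2025). Retrieval is therefore easy once $k^\star$ is known, and all the difficulty lies in learning.

## 3 An attention layer learns the task

The output of a softmax head with key $k\in\mathbb R^d$ is
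$$
A(\mathbb X;k)=\mathbb X^\top\mathrm{softmax}(\mathbb Xk)\in\mathbb R^d .
$$
All predictors constructed in this section have the form $A(\mathbb X;k)^\top v$. We first observe that the sequence length has no statistical cost, and no computational cost when the signal is strong.

**Proposition 1.**

1. Every learner satisfies $\mathbb E\,\mathcal R(\hat f)\ge 1+\varepsilon^2-n/(d-1)$.
2. If $n/d\to\infty$, an exhaustive search achieves $\mathcal R(\hat f)\to\varepsilon^2$ in probability.
3. If, in addition, $\mu^4/(d\log L)\to\infty$, a polynomial-time learner does so too.

For weaker signals, we train the key by maximum likelihood. Up to a constant, the log-likelihood of $\mathbb X$ for a shift $k$ is $\log\sum_\ell e^{X_\ell^\top k}-\|k\|^2/2$. Its gradient is $A(\mathbb X;k)-k$.

**Definition 1 (Training procedure).** Let $T=\lceil\log_2\mu\rceil$. Take disjoint batches $\mathcal B_0,\dots,\mathcal B_T$ of sizes $\lfloor 2^{-j-2}n\rfloor$, and a further batch $\mathcal B$ of size $\lfloor n/2\rfloor$ with mean label $\bar Y$. Draw $k_0$ uniformly on the unit sphere, and set
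$$
k_{j+1}=\mathrm{Proj}_{\mathbb S^{d-1}}\Big(\sum_{i\in\mathcal B_j}\big(A(\mathbb X_i;k_j)-k_j\big)\Big),\qquad
\hat v=\frac1{|\mathcal B|}\sum_{i\in\mathcal B}(Y_i-\bar Y)A(\mathbb X_i;\mu k_{T+1}).
$$
The predictor is $\hat f(\mathbb X)=A(\mathbb X;\mu k_{T+1})^\top\hat v$.

This procedure reads the data once. We allow the training sequences to be shorter than the test sequence.

**Theorem 2.** There is a universal constant $C_0$ with the following property. Let $\mu^2=o(d)$, and let the training sequences have length $L_0\in[2,L]$. If $n\ge C_0\,dL_0/\mu^4$ and $n/d\to\infty$, then the risk of $\hat f$ on sequences of length $L$ tends to $\varepsilon^2$ in probability.

The rate has a simple interpretation. The first step is close to an average of all tokens. With $n$ of order $dL_0/\mu^4$, it gives the relevant token a score advantage $\mu k_1^\top k^\star$ of order one. The softmax then exponentiates this advantage at each step.

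## 4 No efficient learner does better

For $L_0=L$, Theorem 2 uses $L/\mu^4$ times more sequences than exhaustive search. We now show that this loss is unavoidable.

**Definition 2 (Bipartite planted clique).** Consider a binary matrix with $d'$ columns and $\kappa B$ rows, divided into $\kappa$ known groups of $B$ rows. Under the *null* law, the entries are independent fair bits. Under the *planted* law, one row per group and $K$ columns are chosen uniformly, and the $\kappa K$ entries at their intersections are then set to $1$.

**Conjecture 1** (the $k$-BPC conjecture of Brennan and Bresler, 2020)**.** Suppose that $\kappa B$ and $d'$ are polynomial in one another, $\kappa=o(\sqrt{\kappa B})$, and $K=o(\sqrt{d'})$. Then the acceptance probabilities of any randomized polynomial-time test under the two laws differ by $o(1)$.

We use the conjecture only when both conditions hold with a polynomial margin. As is customary for such reductions, algorithms operate on real numbers. They can sample from, and evaluate, the Gaussian and noise densities, and they are given $L$, $\mu$, and $n$.

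**Theorem 3.** Assume Conjecture 1. Suppose that $\mu^2\le\min(d^{1/2-c},\sqrt L)$ and that $\xi$ has a density whose logarithm is Lipschitz. Fix $\delta>0$, and let
$$
n\le d^{-\delta}\,\frac{dL}{\mu^4}.
$$
Consider any learner whose training and prediction take time polynomial in $d$. Then, for every $s>0$,
$$
\mathbb P\big(\mathcal R(\hat f)\le 1+\varepsilon^2-s\big)\longrightarrow0 .
$$
This remains true if the learner is given $v^\star$.

The noise may be Laplace, logistic, or Student, with an arbitrarily small variance. The condition $\mu^4\le L$ only excludes cases where the conclusion is of no computational interest, since otherwise $n\le d^{1-\delta}$ and Proposition 1 applies.

Nothing is assumed about the form of $\hat f$. The theorem thus applies to a Transformer of any polynomial size, trained for polynomially many steps with any efficiently computable loss and optimizer. When $\mu^2$ is of order $\log L$, such a model cannot beat the zero function with $d^{1-\delta}L$ sequences, although a single head fitted to $d\log d$ sequences is asymptotically Bayes optimal.

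Combining Theorems 2 and 3 gives a computational reason to train on short contexts.

**Corollary 4.** Under the assumptions of Theorem 3, suppose also that $n/d\to\infty$, and measure the risk at length $L$. With $n$ training sequences of any length $L_0\in[2,\mu^4]$, the procedure of Definition 1 is asymptotically Bayes optimal. With $n$ training sequences of length $L$, no polynomial-time learner asymptotically beats the null predictor.

**Why the usual reductions do not suffice.** The sum of all training tokens has law $\mathcal N(n\mu k^\star,nLI_d)$. Its norm reveals the presence of a signal once $n\gg L\sqrt d/\mu^2$. A reduction that maps the null law to pure noise cannot pass this point. It falls short of Theorem 3 by a factor $\sqrt d/\mu^2$, and gives no gap at all when $L\le\sqrt d$.

Our reduction must therefore produce tokens whose sum is correlated with a direction that it does not know. It samples this sum itself, together with the projections of all tokens on it. Conditioning on these quantities changes the law of the locations and leaves a smaller problem of the same kind. After finitely many rounds, the remaining signal is centered. The planted rows are then used to select the locations from a random codebook drawn from their conditional law.

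## 5 An unconditional bound for low-degree polynomials

Theorem 3 relies on a conjecture, and excludes Gaussian noise and noiseless labels. Both restrictions disappear for polynomial learners.

**Theorem 5.** Suppose that $\mu^2\le d^{1/2-c}$ and $n\le\alpha\,dL/\mu^4$ for a constant $\alpha\in(0,1/e)$. Let $f$ be a polynomial of degree at most $d^{c/3}$ in the entries of the training and test sequences, whose coefficients are arbitrary measurable functions of the training labels. Then, for any noise law and large $d$,
$$
\mathbb E\,(Y-f)^2\ge1+\varepsilon^2-C/L,
$$
where $C$ depends only on $\alpha$.

Marion et al. (2025, Proposition 3) show that the best linear predictor improves on the null risk by $1/L$. Below the threshold, polynomials of degree $d^{c/3}$ gain no more than a constant multiple of this amount. The cause is not a lack of expressivity: when $\mu$ is a positive power of $d$, the polynomial $\sum_\ell(X_\ell^\top k^\star/\mu)^rX_\ell^\top v^\star$ is asymptotically Bayes optimal for a large constant $r$.

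## 6 Conclusion

In single-location regression with a weak signal, efficient learning requires a number of sequences proportional to their length, under Conjecture 1. A single softmax head attains the optimal rate, and shorter training contexts remove the cost. Three questions remain open here: extending the reduction to Gaussian or zero noise, describing the window $\mu=d^{1/4+o(1)}$, and deciding whether gradient descent on the squared loss matches the rate obtained with the likelihood.

# Appendix

**Organization of the Appendix.** Section A deduces Theorem 3 from three lemmas. Section B proves these lemmas and the upper bounds. Section C proves Theorem 5, and Section D discusses related work.

**Notation.** The constant $C$ may change from line to line, and $d$ is large. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\infty$ for the largest absolute entry, and TV for total variation.

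## A Outline of the proof of Theorem 3

Suppose that a learner achieves $\mathcal R(\hat f)\le1+\varepsilon^2-s$ with probability at least $p_0>0$ for infinitely many $d$. We build a test that contradicts Conjecture 1. Let $\eta=\min(c,\delta)/10$ and
$$
T=\lceil1/\eta\rceil,\quad d'=d-1-T,\quad K=\lfloor d^{1/2-\eta}\rfloor,\quad t=\lfloor d^{1/2-2\eta}/\mu^2\rfloor,\quad B=tL,\quad\kappa=\lfloor Bd^{-\eta}\rfloor .
$$
These parameters satisfy the conditions of the conjecture, and $t,\kappa\ge d^\eta$. We generate $n'=\kappa t$ sequences, where
$$
2n\le n'\le d^{1-5\eta}L/\mu^4. \tag{2}
$$
Only the first $n$ receive a label.

Let $N=n'L$. A *configuration* is a vector $u\in\{0,1\}^N$ with exactly one $1$ per sequence. If $\pi\in\mathbb R^N$ restricts to a probability vector on each sequence, $u\sim\pi$ means that the locations are independent with these laws. In that case $\mathbb Eu=\pi$ and $\mathrm{Cov}(u)\preceq\mathrm{diag}(\pi)$.

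For $b\in\mathbb R^N$, let $\mathsf P(\pi,b,\sigma,p)$ be the law of $(u,X)$, where
$$
X=(u-b)\theta^\top+Z\in\mathbb R^{N\times p}.
$$
Here $u\sim\pi$, the vector $\theta$ is uniform on the sphere of radius $\sigma$ in $\mathbb R^p$, the matrix $Z$ is standard Gaussian, and the three are independent. We call this law *centered* when $b=\pi$.

**Step 1: Simulating the labels.** Draw $v^\star$ uniformly and $z\sim\mathcal N(0,I_N)$. The vector $z$ will hold the coordinates of the tokens along $v^\star$. For $i\le n$, set $Y_i=z_{i,\tilde J_i}+\xi_i$, using a uniform location $\tilde J_i$ that is then discarded. With $g_\xi$ the noise density, define
$$
\pi_{0,i\ell}\propto g_\xi(Y_i-z_{i\ell})\quad(i\le n),\qquad\pi_{0,i\ell}=1/L\quad(i>n).
$$
In model (1), conditionally on $(v^\star,z,Y_1,\dots,Y_n)$, the configuration and the projections of the tokens on $(v^\star)^\perp$ have law $\mathsf P(\pi_0,0,\mu,d-1)$. It remains to generate this law.

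With probability $1-o(1)$, $\|z\|_\infty\le C\sqrt{\log d}$. Since $\log g_\xi$ is Lipschitz, this implies
$$
\|\pi_0\|_\infty\le W/L,\qquad W=e^{C\sqrt{\log d}}=d^{o(1)}. \tag{3}
$$

**Step 2: Peeling off the mean.** Given $(\pi,b,\sigma,p)$, write $\pi-b=r q$ with $r\ge0$ and $\|q\|=1$. A *peeling step* draws, independently, $\tilde\theta$ uniform of norm $\sigma$, $\tilde u\sim\pi$, $\zeta\sim\mathcal N(0,I_p)$, and $\zeta'\sim\mathcal N(0,I_N)$. It sets
$$
w=r\tilde\theta+\zeta,\qquad \bar w=w/\|w\|,\qquad a=\tilde\theta^\top \bar w,\qquad g=a\tilde u+\zeta',
$$
$$
\pi'_{i\ell}\propto\pi_{i\ell}\,e^{ag_{i\ell}},\qquad\sigma'=\sqrt{\sigma^2-a^2},
$$
where $\pi'$ is normalized on each sequence.

**Lemma 6.** Conditionally on $(w,a,g)$, let $(u,X')\sim\mathsf P(\pi',\pi,\sigma',p-1)$, with $\mathbb R^{p-1}$ identified with $\bar w^\perp$. Set
$$
X=qw^\top+(I-qq^\top)\big((g-a\pi)\bar w^\top+X'\big). \tag{4}
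$$
Then the law of $(u,X)$ is within $\sigma\|\pi\|_\infty^{1/2}$ of $\mathsf P(\pi,b,\sigma,p)$ in TV.

Formula (4) does not use $u$. The step replaces the mean $\pi-b$ of the signal by $\pi'-\pi$, which is much smaller. We apply it $T$ times, starting from $(\pi_0,\pi_{-1},\sigma_0,d-1)$ with $\pi_{-1}=0$ and $\sigma_0=\mu$. This produces states $(\pi_j,\pi_{j-1},\sigma_j,d-1-j)$.

**Lemma 7.** With probability $1-o(1)$, we have $\pi_j=(1+O(d^{-\eta}))\pi_0$ entrywise for all $0\le j\le T$, and $\mu\|\pi_T-\pi_{T-1}\|=O(d^{-\eta})$.

Suppose that, conditionally on all previous draws, we receive a sample of the centered law $\mathsf P(\pi_T,\pi_T,\sigma_T,d')$. This law is within $\mu\|\pi_T-\pi_{T-1}\|$ of $\mathsf P(\pi_T,\pi_{T-1},\sigma_T,d')$ in TV. We apply (4) $T$ times, in reverse order. By (3) and Lemma 7, outside an event of probability $o(1)$, each application costs at most $\mu\sqrt{2W/L}=o(1)$ in TV. Finally, we add $zv^{\star\top}$. We conclude that:

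$(\ast)$ *The joint law of $v^\star$, the tokens, the labels, and $u$ is within $o(1)$ in TV of their law in model (1).*

**Step 3: Embedding the planted clique.** Divide the sequences into $\kappa$ groups of size $t$, one for each group of rows of the binary matrix. For each group $h$ and each of its rows $\beta\le B$, draw independently from $\pi_T$ a configuration $u^{h,\beta}$ of the $t$ sequences of the group. We call this collection the *codebook*. Under the planted law, let $\beta_h^\star$ be the planted row of group $h$, and let $u=(u^{h,\beta_h^\star})_{h\le\kappa}$. Then $u\sim\pi_T$.

**Lemma 8.** Condition on Steps 1 and 2, and suppose that $\|\pi_T\|_\infty\le2W/L$. From the binary matrix and the codebook, one can compute in polynomial time a matrix $X$ with the following property. Under the planted law, up to an error $o(1)$ in joint TV,
$$
X=(u-\pi_T)\theta^\top+Z,
$$
where $\theta$ is uniform of norm $\sigma_T$ in $\mathbb R^{d'}$, $Z$ is standard Gaussian, and they are independent of each other, of the codebook, and of the planted rows.

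This is the centered sample required in Step 2.

**Step 4: Decoding.** Run the learner on the $n$ labeled sequences, giving it $v^\star$. Let $\bar f$ be its output clipped to $[-H,H]$. The constant $H$ is chosen so that clipping moves a standard Gaussian variable by at most $s/4$ in $L^2$. Select $R=\lceil2\log_2d\rceil$ groups containing only unlabeled sequences, which is possible by (2). In each of them, pick the row maximizing
$$
S_h(\beta)=\frac1t\sum_{i\in\text{group }h}\bar f(\mathbb X_i)\sum_\ell u^{h,\beta}_{i\ell}z_{i\ell}.
$$
The test accepts if the $R$ chosen rows of the binary matrix have at least $K$ common ones.

Under the null law, the probability that any such $R$ rows exist is at most $(\kappa B)^R(d\,2^{-R})^K=o(1)$.

Under the planted law, consider first the planted rows. By $(\ast)$, their scores may be analyzed in model (1). Condition on $(k^\star,v^\star,\hat f)$ with $\mathcal R(\hat f)\le1+\varepsilon^2-s$. For a new sequence, $G=X_J^\top v^\star$ is standard Gaussian and $\|\hat f-G\|_{L^2}\le1-s/2$. Clipping is a contraction, so $\|\bar f-G\|_{L^2}\le1-s/4$, and hence $\mathbb E[\bar fG]\ge s/4$. The score $S_h(\beta_h^\star)$ is an average of $t\ge d^\eta$ independent copies of the sub-Gaussian variable $\bar fG$. Therefore all $R$ planted scores exceed $s/8$ with probability at least $p_0-o(1)$.

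For the other rows, use the representation of Lemma 8. Given Steps 1 and 2 and the planted rows, their codewords are independent of all the predictions. For an unlabeled sequence, Lemma 7 gives
$$
\Big|\sum_\ell\pi_{T,i\ell}z_{i\ell}\Big|\le\Big|\frac1L\sum_\ell z_{i\ell}\Big|+Cd^{-\eta}\|z\|_\infty=o(1),
$$
uniformly in $i$, with probability $1-o(1)$. Each such score is thus an average of $t$ conditionally independent terms, with means $o(1)$ and bounded by $H\log d$. By Hoeffding's inequality and a union bound, all these scores are below $s/8$ with probability $1-o(1)$.

The test therefore finds $R$ planted rows, and accepts, with probability at least $p_0-o(1)$. This contradicts Conjecture 1. $\square$

## B Proofs of the main results

### B.1 Proof of Lemma 6

Take $(u,\theta,Z)$ as in the definition of $\mathsf P(\pi,b,\sigma,p)$, and an independent $\zeta\sim\mathcal N(0,I_p)$. Define
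$$
w=r\theta+\zeta,\qquad\tilde X=(u-\pi)\theta^\top+Z,\qquad X^\sharp=qw^\top+(I-qq^\top)\tilde X .
$$
Given $(u,\theta)$, the matrix $X^\sharp$ is Gaussian with identity covariance and mean
$$
(u-b)\theta^\top-qq^\top(u-\pi)\theta^\top .
$$
The TV distance between two Gaussian laws with identity covariance is at most the distance between their means. Hence $(u,X^\sharp)$ is within $\sigma\,\mathbb E|q^\top(u-\pi)|\le\sigma\|\pi\|_\infty^{1/2}$ of $\mathsf P(\pi,b,\sigma,p)$.

It remains to see that $(u,X^\sharp)$ has the same law as the pair of the lemma. Put $\bar w=w/\|w\|$, $a=\theta^\top\bar w$, and
$$
g=\tilde X\bar w+a\pi=au+Z\bar w,\qquad X'=\tilde X(I-\bar w\bar w^\top)=(u-\pi)(\theta-a\bar w)^\top+Z(I-\bar w\bar w^\top).
$$
Then $X^\sharp$ is given by (4), and $(w,a,g)$ has the same law as in the peeling step.

Now condition on $(w,a,g)$. The density of $\theta$ given $w$ depends on $\theta$ only through $a$. So $\theta-a\bar w$ is uniform of norm $\sigma'$ in $\bar w^\perp$, and it is independent of $u$. Since $\|u\|^2$ is constant, Bayes' formula gives $u\sim\pi'$. Finally, $Z(I-\bar w\bar w^\top)$ is an independent standard Gaussian matrix on $\bar w^\perp$. Thus $(u,X')\sim\mathsf P(\pi',\pi,\sigma',p-1)$. $\square$

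### B.2 Proof of Lemma 7

With probability $1-o(1)$, (3) holds and, at each of the $T$ steps,
$$
\|w_j\|\ge\sqrt d/2,\qquad|\tilde\theta_j^\top\zeta_j|\le\mu\log d,\qquad\|\zeta_j'\|_\infty\le\log d .
$$
The first bound holds because a noncentral chi-square variable stochastically dominates a central one. We work on this event.

Since $\|\pi_0\|^2\le n'W/L$, (2) gives $\Delta:=\mu^2\|\pi_0\|/\sqrt d\le d^{-2\eta}$. With $r_j=\|\pi_j-\pi_{j-1}\|$,
$$
|a_j|=\frac{|r_j\sigma_j^2+\tilde\theta_j^\top\zeta_j|}{\|w_j\|}\le\frac{2\mu(\mu r_j+\log d)}{\sqrt d}. \tag{5}
$$
Suppose that $\pi_0,\dots,\pi_j$ are at most $2\pi_0$ entrywise. Then $r_j\le2\|\pi_0\|$, so $|a_j|\le5d^{-2\eta}$ and $\|a_jg_j\|_\infty\le2|a_j|\log d$. Each entry of $\pi_{j+1}/\pi_j$ therefore lies between $e^{-4|a_j|\log d}$ and $e^{4|a_j|\log d}$. It follows that
$$
|\pi_{j+1}-\pi_j|\le10|a_j|(\log d)\,\pi_0\quad\text{entrywise}. \tag{6}
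$$
As $T$ is constant, the first claim follows by induction. Combining (5) and (6),
$$
\mu r_{j+1}\le20\Delta(\log d)(\mu r_j+\log d)\le d^{-\eta}(\mu r_j+1).
$$
Since $\mu r_0\le\sqrt d$ and $T\eta\ge1$, we obtain $\mu r_T=O(d^{-\eta})$. $\square$

### B.3 Proof of Lemma 8

We first make the entries Gaussian, following Ma and Wu (2015) and Brennan et al. (2018). Let $\tau=1/\log d$, and let $\phi$ be the standard Gaussian density. Replace each $1$ by a sample of $\mathcal N(\tau,1)$. Replace each $0$ by a sample from the density proportional to $(2\phi(x)-\phi(x-\tau))_+$, obtained by rejection.

The function $2\phi(x)-\phi(x-\tau)$ is negative only for $x>(\log2)/\tau$, so its negative part has mass at most $e^{-(\log d)^2/5}$. A fair bit is thus mapped to $\mathcal N(0,1)$ up to a superpolynomially small TV error.

Multiply the resulting matrix on the right by a uniform orthogonal matrix. Up to $o(1)$ in TV, the rows of group $h$ now form
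$$
G_h=\tau\sqrt K\,\mathbf e_{\beta_h^\star}\bar\theta^\top+Z_h,
$$
where $\mathbf e_\beta$ is a canonical basis vector, $\bar\theta$ is a uniform unit vector common to all groups, and the $Z_h$ are independent standard Gaussian matrices.

Let $U_h\in\mathbb R^{tL\times B}$ have columns $u^{h,\beta}-\pi_T$, with $\pi_T$ restricted to group $h$, and let $M_h=\sigma_TU_h/(\tau\sqrt K)$. If all $\|M_h\|\le1$, output for group $h$ the block
$$
M_hG_h+(I-M_hM_h^\top)^{1/2}Z_h',
$$
with fresh standard Gaussian matrices $Z_h'$. Otherwise, output zero. In the first case, given the codebook, the planted rows, and $\bar\theta$, the blocks are independent and Gaussian, with identity covariance and means $\sigma_T(u^{h,\beta_h^\star}-\pi_T)\bar\theta^\top$. This is the required law.

To bound $\|M_h\|$, we use the matrix Chernoff inequality (Tropp, 2012). If $S$ is a sum of independent positive semidefinite $p\times p$ matrices of norm at most $\rho$, then
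$$
\mathbb P(\|S\|\ge x)\le p\,e^{-x/\rho}\qquad\text{for }x\ge e^2\|\mathbb ES\| .
$$
For $S=U_hU_h^\top$, we may take $\rho=2t$, and $\|\mathbb ES\|\le B\|\pi_T\|_\infty\le2tW$. Choose $x=\tau^2K/\mu^2\ge t\,d^{\eta-o(1)}$. Then $\mathbb P(\|M_h\|>1)\le tL\exp(-d^{\eta/2})$, and a union bound over the groups concludes. $\square$

### B.4 Learning the value

In the rest of Section B, $\theta=\mu k^\star$, and $w$ denotes a vector of softmax weights.

**Lemma 9.** Let $\lambda>0$ satisfy $\lambda^2\ge(2+c)\log L$ and $\lambda^2/\log\mu\to\infty$. Let $k$ be a unit vector with $k^\top\theta\ge(1-o_{\mathbb P}(1))\lambda$. On $m$ fresh sequences of length $L_0\le L$, with $m/d\to\infty$, compute $\hat v=\frac1m\sum_i(Y_i-\bar Y)A(\mathbb X_i;\lambda k)$. Then the risk of $A(\cdot\,;\lambda k)^\top\hat v$ tends to $\varepsilon^2$ in probability.

*Proof.* Condition on $k$, and let $g_\ell=Z_\ell^\top k$. For a sequence of length at most $L$,
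$$
1-w_J\le\sum_{\ell\ne J}e^{\lambda(g_\ell-g_J-k^\top\theta)} .
$$
Hence, for small constants $s,c'>0$,
$$
\mathbb E(1-w_J)\le\mathbb P(g_J<-s\lambda)+Le^{\lambda^2/2+s\lambda^2-\lambda k^\top\theta}\le2e^{-c'\lambda^2}.
$$
Let $E=A(\mathbb X;\lambda k)-X_J$. For a unit vector $x$, we have $|x^\top E|\le(1-w_J)(\mu+2\max_\ell|x^\top Z_\ell|)$. By Hölder's inequality, $\|x^\top E\|_{L^4}\le C\mu e^{-c'\lambda^2/8}=o(1/\mu)$, uniformly in $x$.

Put $V=A(\mathbb X;\lambda k)-\theta=Z_J+E$, so that $\hat v=\frac1m\sum_iY_iV_i-\bar Y\bar V$. We have $\|\mathbb E[YV]-v^\star\|=o(1/\mu)$, and $YV$ has bounded variance in every direction. Moreover, $\|\bar Y\bar V\|=O_{\mathbb P}(m^{-1/2})$. Since $\mu^2\le d=o(m)$, both $\|\hat v-v^\star\|$ and $\theta^\top\hat v$ tend to $0$ in probability.

On a test sequence, the prediction differs from $X_J^\top v^\star$ by $Z_J^\top(\hat v-v^\star)+\theta^\top\hat v+E^\top\hat v$. The conditional $L^2$ norm of this difference tends to $0$ in probability. $\square$

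### B.5 Proof of Proposition 1

*Part 1.* Reveal $k^\star$ and the locations. Project the relevant training tokens on $(k^\star)^\perp$, and reveal the component of $v^\star$ in the span of these projections. The remaining component $v_\perp$ is conditionally symmetric, and $\mathbb E\|v_\perp\|^2\ge1-n/(d-1)$. Averaging over its sign gives $\mathbb E\,\mathcal R(\hat f)\ge\varepsilon^2+\mathbb E\|v_\perp\|^2$.

*Part 2.* Use $m=\lfloor n/2\rfloor$ sequences. Among the $L^m$ averages formed by choosing one token per sequence, take one of largest norm, and let $\hat k$ be its direction. It maximizes $h(k)=\frac1m\sum_i\max_\ell X_{i\ell}^\top k$ on the sphere, and $h(k)\ge(k^\top\hat k)\,h(\hat k)$ for every $k$.

Fix a small $s>0$ and an $s$-net of the sphere of size at most $(3/s)^d$. Each $h(k)$ is an $m^{-1/2}$-Lipschitz function of Gaussian variables. Since $m/d\to\infty$, we get $|h-\mathbb Eh|\le1$ on the net and at $k^\star$, with probability $1-o(1)$. Also,
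$$
\mathbb Eh(k^\star)\ge\mu,\qquad\mathbb Eh(k)\le\max\big(k^\top\theta,\sqrt{2\log L}\big)+C .
$$
The net point $k$ nearest to $\hat k$ satisfies $h(k)\ge(1-s^2/2)(\mu-1)$. Since $\sqrt{2\log L}\le\mu/\sqrt{1+c/2}$, this forces $k^\top\theta\ge(1-s^2/2)\mu-C$ when $s$ is small. Thus $\hat k^\top k^\star\ge1-2s$. As $s$ is arbitrary, Lemma 9 applies to the other sequences with $\lambda=\mu$.

*Part 3.* Consider the $L^2$ inner products between tokens of the first two sequences. Up to a uniform error $O_{\mathbb P}(\sqrt{d\log L})=o_{\mathbb P}(\mu^2)$, they equal $\mu^2$ for the two relevant tokens and $0$ otherwise. The largest one therefore identifies $X_{1,J_1}$. The direction $k$ of this token satisfies $k^\top\theta=(1+o_{\mathbb P}(1))\lambda$, with $\lambda=\mu^2/\sqrt{d+\mu^2}$. Since $\lambda^2/\log L\to\infty$ and $\log L\ge2c\log\mu$, Lemma 9 applies. $\square$

### B.6 Proof of Theorem 2

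**Lemma 10.** Let $k$ be a unit vector with $a=k^\top\theta\ge-1$, and put $\Gamma=1+L_0e^{-2a}$. Let $k'$ result from one update on $m$ fresh sequences. With probability at least $1-C(1/m+1/d+\Gamma/(m\mu^2))$, the overlap $a'=k'^\top\theta$ is positive and
$$
\frac1{a'^2}\le\frac1{\mu^2}+\frac C{\mu^4}+\frac{Cd\,\Gamma}{m\mu^4}.
$$

*Proof.* Let $g_\ell=Z_\ell^\top k$, $S=\sum_{\ell\ne J}e^{g_\ell}$, $\rho=\min(1,e^a/L_0)$, and $\nu=\rho^2+1/L_0$. Note that $\nu\le C\rho$ and $\nu/\rho^2\le2\Gamma$.

By Jensen's inequality, $L_0/S$ has bounded moments of every order. Consequently $\mathbb Ew_J^4\le C\rho^4$. Since $\|w\|^2\le w_J^2+S^{-2}\sum_{\ell\ne J}e^{2g_\ell}$, we also have $\mathbb E\|w\|^4\le C\nu^2$. The event $\{g_J\ge0,\ S\le4L_0\}$ has probability at least $1/4$, and $w_J\ge\rho/5$ on it. Hence $\mathbb Ew_J\ge\rho/20$.

Write $A(\mathbb X;k)-k=w_J\theta+Q$, with $Q=\sum_\ell w_\ell Z_\ell-k$. Given $g$, the part of $Q$ orthogonal to $k$ is an isotropic Gaussian vector of variance $\|w\|^2$. Its coordinate along $k$ is $g^\top w-1$.

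As a function of $g$, the vector $w$ has Jacobian $\mathrm{diag}(w)-ww^\top$ and divergence $1-\|w\|^2$. Gaussian integration by parts (Stein, 1981) shows that $g^\top w-\mathrm{div}\,w$ is centered, with second moment $\mathbb E\|w\|^2+\mathbb E\,\mathrm{tr}((\nabla w)^2)\le2\,\mathbb E\|w\|^2$. Thus $\|\mathbb EQ\|\le C\rho$, and $Q$ has variance at most $C\nu$ in every direction.

Let $\bar w_J$ and $\bar Q$ be the batch means of $w_J$ and $Q-\mathbb EQ$. By Chebyshev's inequality, with the stated probability,
$$
\bar w_J\ge\rho/40,\qquad|\bar Q^\top k^\star|\le\rho\mu/160,\qquad\|\bar Q\|^2\le C\nu d/m .
$$
For the last bound, apply Chebyshev's inequality to $\bar Q^\top k$, to the batch mean of $\|w\|^2$, and to a $\chi^2_{d-1}$ variable.

The mean gradient $\bar w_J\theta+\mathbb EQ+\bar Q$ then has coordinate at least $\rho\mu/80$ along $k^\star$. Its orthogonal part has squared norm at most $C\rho^2+C\nu d/m$. If $\vartheta$ is its angle with $k^\star$, the result follows from $1/a'^2=(1+\tan^2\vartheta)/\mu^2$. $\square$

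Let $a_j=k_j^\top\theta$. Since $\mu^2=o(d)$, we have $a_0\ge-1$ with probability $1-o(1)$. Using $2^j\le2\mu$ and $n\ge\max(d,C_0dL_0/\mu^4)$, Lemma 10 gives
$$
\frac1{a_{j+1}^2}\le\frac{1+C/\mu}{\mu^2}+\frac C{C_0}\,2^je^{-2a_j}. \tag{7}
$$
Choose $C_0$ so that $Ce^2/C_0\le1/8$ and $(C/C_0)2^je^{-2^{j+1}}\le4^{-j-1}/2$ for all $j\ge1$.

We claim that $a_j\ge\min(2^j,\mu/2)$ for $j\ge1$. The case $j=1$ follows from (7) and the first condition on $C_0$. If the claim holds for $j$, then $e^{-2a_j}\le e^{-2^{j+1}}+e^{-\mu}$. Hence (7) gives $a_{j+1}^{-2}\le2/\mu^2+4^{-j-1}/2$, which proves the claim for $j+1$.

In particular, $\sum_{j\le T}2^je^{-2a_j}\le C$. The failure probabilities in Lemma 10 therefore sum to at most $C(\mu/n+T/d+\mu^2/d)=o(1)$. Finally, $a_T\ge\mu/2$, so (7) yields $a_{T+1}=(1-o(1))\mu$. Lemma 9 with $\lambda=\mu$ concludes. $\square$

## C Proof of Theorem 5

Let $D=\lfloor d^{c/3}\rfloor$. As $f$ may ignore samples, we take $n=\lfloor\alpha dL/\mu^4\rfloor\ge L$. Conditioning on the training noise, and subtracting $\varepsilon^2$, reduces the problem to $\xi=0$.

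A uniform orthonormal pair is a uniformly rotated copy of any other random orthonormal pair, and rotations preserve degrees. We may therefore choose the law of $(k^\star,v^\star)$. Let $d_2=\lceil d/\mu\rceil$ and $d_1=d-d_2$. We take $k^\star$ and $v^\star$ independent and uniform on the unit spheres of the two factors of $\mathbb R^{d_1}\times\mathbb R^{d_2}$. Note that $D^2/L$, $D^2/d_2$, and $D^4\mu^4/d$ tend to zero polynomially, and that $D^6\le d$.

The test sequence has index $0$, and $\mathbb E'$ denotes expectation given $Y_1,\dots,Y_n$. Following Sohn and Wein (2025), we construct a random variable $U$ such that $\mathbb E'[Uf]=\mathbb E'[Y_0f]$ for every $f$ of degree at most $D$. This implies
$$
\mathbb E'(Y_0-f)^2\ge1-\mathbb E'U^2. \tag{8}
$$

**Step 1: Moments as sums over diagrams.** Attach a variable $z_a=(z_a^1,z_a^2)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ to each token $a=(i,\ell)$. The generating function of the Hermite polynomials is
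$$
E_z=\prod_ae^{z_a^\top X_a-\|z_a\|^2/2}=\sum_\gamma z^\gamma\mathrm{He}_\gamma(X)/\gamma! .
$$
A *diagram* $G$ is a multigraph on the tokens, loops allowed, with edges of types 1 and 2. It has $m_j$ edges of type $j$. Its set of non-isolated vertices is $V(G)$, and $\deg(a)$ is the type-2 degree of $a$. Let $z^G$ be the product of $(z_a^j)^\top z_b^j$ over its edges $ab$, where $j$ is the type. Let $s(G)$ be $2^{\#\text{loops}}$ times the product of the factorials of the edge multiplicities. Then
$$
\sum_Gz^G/s(G)=\exp\Big(\tfrac12\Big\|\sum_az_a\Big\|^2\Big). \tag{9}
$$
We call $G$ *unrooted* if the type-2 degrees of the test tokens sum to $0$, and *rooted* if they sum to $1$. In the latter case, the root is the test token with $\deg(a)=1$. Define
$$
\omega(G)=\prod_{j=1,2}\ \prod_{0\le i<m_j}\Big(1+\frac{2i}{d_j}\Big)^{-1},\qquad h_G=\prod_{a=(i,\ell),\,i\ge1}\mathrm{He}_{\deg(a)}(Y_i),\qquad b_G=\frac{\mu^{2m_1}h_G\,z^G}{d_1^{m_1}d_2^{m_2}s(G)} .
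$$
Let $p(F|G)$ be the probability that all tokens of $V(F)$ are relevant, given that none of $V(G)$ is.

The labels are independent standard Gaussian variables, independent of $k^\star$, $v^\star$, and the locations. Condition on the latter three and on the training labels. The expectation of $E_z$ then factorizes over the tokens:

- An irrelevant token contributes $1$.
- A relevant training token contributes $e^{\mu z_a^\top k^\star}\sum_m\mathrm{He}_m(Y_i)(z_a^\top v^\star)^m/m!$.
- The relevant test token contributes $e^{\mu z_a^\top k^\star}$, multiplied by $z_a^\top v^\star$ if $Y_0$ is inserted.

For $x$ uniform on $\mathbb S^{p-1}$, we have $\mathbb Ee^{x^\top z}=\sum_m(\|z\|^2/2)^m/\big(m!\prod_{i<m}(p+2i)\big)$. Hence, as formal series,
$$
\mathbb E'[Y_0E_z]=\sum_{G\text{ rooted}}b_G\,\omega(G)\,p(G|\emptyset).
$$
Let $B_G$ be obtained from $b_G$ by replacing each $z^\gamma$ by $\mathrm{He}_\gamma(X)$. Let $I_G$ be the indicator that $V(G)$ contains no relevant token, divided by the probability of this event. On this event, the tokens of $V(G)$ are independent standard Gaussian vectors. Therefore
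$$
\mathbb E'[I_GB_GE_z]=b_G\sum_{F\text{ unrooted}}b_F\,\omega(F)\,p(F|G).
$$
Only diagrams $F$ that are vertex-disjoint from $G$ contribute, and for these $b_Gb_F=b_{G\cup F}$.

We set $U=\sum x(G)I_GB_G$, the sum running over rooted diagrams with at most $D/2$ edges. The coefficients $x(G)$ solve the triangular system
$$
\sum_{G'}x(G')\,\omega(G\setminus G')\,p(G\setminus G'|G')=\omega(G)\,p(G|\emptyset), \tag{10}
$$
where $G'$ ranges over the unions of connected components of $G$ that contain the root. The series $\mathbb E'[UE_z]$ and $\mathbb E'[Y_0E_z]$ then agree up to degree $D$, as required.

**Step 2: Size of the coefficients.** Let $G$ have $r+1$ components. Call two components adjacent if they meet a common sequence, and let $q+1$ be the number of connected *clusters* for this relation. We claim that
$$
|x(G)|\le2L^{-|V(G)|}(8D)^r(D^2/d_2)^q. \tag{11}
$$
In the definition of $\omega$, replace $2i/d_j$ by $2i\tau/d_j$, with $\tau$ complex and $|\tau|\le d_2/D^2$. Let $x_\tau$ be the corresponding solution of (10). It is analytic in $\tau$.

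We have $|\omega_\tau|\le4/3$ and $p(F|G')\le(L-D)^{-|V(F)|}\le\frac32L^{-|V(F)|}$. Let $M_r$ be the maximum of $L^{|V(G)|}|x_\tau(G)|$ over diagrams with $r+1$ components. By (10), $M_r\le2+2\sum_{j<r}\binom rjM_j$. Since $r\le D$, induction gives $M_r\le2(8D)^r$. By the Schwarz lemma, (11) follows once we show that $x_\tau(G)=O(\tau^q)$ at $\tau=0$.

For this we use a factorization argument in the spirit of Féray (2018). For each nonempty set $\mathcal E$ of components of $G$, define $\psi_{\mathcal E}$ by
$$
\log(1+\psi_{\mathcal E})=\sum_{F\subseteq\mathcal E}(-1)^{|\mathcal E\setminus F|}\log\omega_\tau(F),\qquad\text{so that}\qquad\omega_\tau(F)=\prod_{\emptyset\ne\mathcal E\subseteq F}(1+\psi_{\mathcal E}).
$$
The coefficient of $\tau^k$ in $\log\omega_\tau(F)$ is a polynomial of degree $k+1$ in the edge counts of $F$. These counts are additive over components, so the alternating sum annihilates this coefficient when $|\mathcal E|>k+1$. Thus $\psi_{\mathcal E}=O(\tau^{|\mathcal E|-1})$.

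Now view $x_\tau(G)$ as a polynomial in free variables $\psi_{\mathcal E}$. Split the clusters into two nonempty parts, and set $\psi_{\mathcal E}=0$ whenever $\mathcal E$ meets both. Then $\omega$ factorizes across the split. So does $p$, since the two parts occupy different sequences. The solution of (10) on the part containing the root, extended by zero, therefore solves the whole system, and $x_\tau(G)=0$.

Consequently, in each monomial of $x_\tau(G)$, the sets $\mathcal E$ connect all $q+1$ clusters. This forces $\sum(|\mathcal E|-1)\ge q$, which proves (11).

**Step 3: Norm of $U$.** Equip polynomials with the inner product $\langle z^\gamma,z^{\gamma'}\rangle=\gamma!\,\mathbf 1_{\gamma=\gamma'}$. Then
$$
\mathbb E'[I_GB_GI_{G'}B_{G'}]=\mathbb E[I_GI_{G'}]\,\langle b_G,b_{G'}\rangle .
$$
This vanishes unless $V(G)=V(G')$, in which case $\mathbb E[I_GI_{G'}]\le2$.

All the products $\langle z^G,z^{G'}\rangle$ are nonnegative. The right-hand side of (9) equals $\mathbb E\exp(g^\top\sum_az_a)$ for a standard Gaussian vector $g=(g^1,g^2)$. Pairing a polynomial with this exponential evaluates it at $z_a=g$ for all $a$. Hence
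$$
\sum_{G'}\frac{\langle z^G,z^{G'}\rangle}{s(G')}=\mathbb E\|g^1\|^{2m_1}\|g^2\|^{2m_2}=\frac{d_1^{m_1}d_2^{m_2}}{\omega(G)}\le2d_1^{m_1}d_2^{m_2}.
$$
Bounding each product of two coefficients by the mean of their squares, we get
$$
\mathbb E'U^2\le4\sum_Gx(G)^2(\mu^4/d_1)^{m_1}d_2^{-m_2}h_G^2 .
$$
By Mehler's formula,
$$
\varphi(y):=\sum_m\frac{\mathrm{He}_m(y)^2}{m!\,\mu^m}=\frac{e^{y^2/(\mu+1)}}{\sqrt{1-\mu^{-2}}},
$$
so $\mathrm{He}_m(y)^2\le m!\,\mu^m\varphi(y)$. Write $\varphi_a=\varphi(Y_i)$ for a token of training sequence $i$, and $\varphi_a=1$ for a test token. Set
$$
A_1=\mu^4/d_1,\qquad A_2=\mu^2/d_2,\qquad A_3=64D^2,\qquad A_4=64D^6/d_2^2 .
$$
With (11), we obtain
$$
\mathbb E'U^2\le16\sum_GA_1^{m_1}A_2^{m_2}A_3^{r-q}A_4^q\prod_{a\in V(G)}\frac{\varphi_a\deg(a)!}{L^2}. \tag{12}
$$

**Step 4: Summing over trees.** For each $G$, choose a spanning forest. Complete it to a tree on $V(G)$ with $r-q$ links of type 3, each joining two tokens of the same sequence, and $q$ unrestricted links of type 4. The diagram is determined by this tree and its surplus edges.

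A surplus edge has at most $D^2$ possible positions. If it has type 2, it multiplies $\prod_a\deg(a)!$ by at most $D^2$. Summing over surplus edges therefore costs a factor at most $\sum_k(D^2A_1+D^4A_2)^k\le2$.

Give a tree the weight $A_j$ for each edge of type $j$, and $\varphi_a\deg(a)!/L^2$ for each vertex. For $j\in\{0,1\}$, let $W^h_j(a)$ be the total weight of the trees of height at most $h$ rooted at $a$, with $(\deg(a)+j)!$ in place of $\deg(a)!$ at the root. Summing over the unordered children of the root gives
$$
W_j^{h+1}(a)\le\frac{\varphi_a}{L^2}\,e^{S_a}\sum_{m\ge0}\frac{(m+j)!}{m!}S'^m,
$$
where
$$
S_a=(A_1+A_4)\sum_bW_0^h(b)+A_3\sum_{b\text{ in the sequence of }a}W_0^h(b),\qquad S'=A_2\sum_bW_1^h(b).
$$
Fix $s>0$ with $e\alpha(1+s)<1$. Since $\mathbb E\varphi(Y_1)\to1$ and $\varphi(Y_1)$ has bounded variance, the event
$$
\frac1n\sum_i\varphi(Y_i)\le1+s,\qquad\max_iY_i^2\le4\log n
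$$
has probability $1-O(1/n)$. On this event, $\max_a\varphi_a=d^{o(1)}$, because $\mu\to\infty$.

We show by induction on $h$ that $W_j^h(a)\le e\varphi_a/L^2$ on this event. This is clear for $h=0$. If it holds for $h$, then
$$
\sum_bW_j^h(b)\le(1+o(1))\,e\alpha(1+s)\,d/\mu^4 .
$$
It follows that $S_a\le e\alpha(1+s)+o(1)$ and $S'=O(1/\mu)$, uniformly in $a$ and $h$. Hence $e^{S_a}(1-S')^{-2}\le e$, which completes the induction.

Summing over the $L$ possible roots in (12) yields $\mathbb E'U^2\le32e/L$ on this event. By (8) and $n\ge L$,
$$
\mathbb E(Y_0-f)^2\ge(1-C/n)(1-32e/L)\ge1-C/L. \qquad\square
$$

## D Further discussion of related models

**Attention.** Dohmatob (2025) analyzes the population risk and dynamics of softmax attention on single-location regression. Duranthon et al. (2026) and Catteau et al. (2026) describe learning with $n$ proportional to $d$ and bounded $L$. Troiani et al. (2025) give algorithmic thresholds for sequence multi-index models in the same regime. Barnfield et al. (2025) let $L$ grow in their representation results, but keep it fixed when studying training. Chen and Li (2024) prove computational lower bounds driven by the number of heads. In our setting, one head suffices, and the hardness comes from the length.

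**Reductions.** The use of planted clique in statistics goes back to Berthet and Rigollet (2013). The closest reductions are those of Brennan and Bresler (2020) for imbalanced Gaussian mixtures. Lemma 8 applies their Bernoulli rotation technique, with a random codebook in place of an algebraic design. Their mixtures have mean zero and carry no labels, so the obstacle described in Section 4 does not arise. Bresler and Jiang (2023) obtain by reduction a gap between detection and recovery for planted dense subgraph. Our peeling procedure borrows the idea of successively conditioning a Gaussian matrix from Bolthausen (2014). That idea usually serves to analyze an algorithm, whereas here it generates the hard instance.

**Planted submatrices.** The exponential amplification behind Theorem 2, and the constant $1/e$, appear in the message passing algorithms of Deshpande and Montanari (2015) and Hajek et al. (2018). Sohn and Wein (2025), sharpening Schramm and Wein (2022), prove the matching low-degree bound for a symmetric planted submatrix. Their certificate method is the starting point of Section C. The additional work there handles the labels, the prediction on a new sequence, the spherical priors, and the constraint that each sequence has exactly one relevant token.
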